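# WDPG: Warm-Started Decentralized Policy Gradient and the Sample Complexity of Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories $N$ networked reinforcement learning agents need to reach an $\epsilon$-stationary point of their average return. MDPGT (Jiang et al. 2021) needs $O(N^{-1}\epsilon^{-3})$ per agent. Under the same assumptions, we give a warm-started decentralized policy gradient method (WDPG) that needs
$$\tilde O\big(N^{-1}\epsilon^{-2}\min\{(\kappa d)^{1/3},\ \epsilon^{-1}\}\big),$$
where $d$ is the number of policy parameters and $\kappa$ bounds the second moment of the importance weights. Even for one agent this improves the best known $\epsilon^{-2}$ bound, which is linear in $\kappa d$.

We also prove lower bounds for ordinary finite Markov decision processes with a known policy class. Up to logarithms, the cube root is optimal when $d\le\kappa^2$ and $\epsilon$ is small, and $\epsilon^{-3}$ is optimal when $\kappa$ is unrestricted. The warm start evaluates exponentially many policies, and we show that this is unavoidable for methods that access states only through the policy.

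## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with private rewards communicate over a graph and look for a policy with high average return $J$. Since $J$ is not concave, algorithms are compared by the number of trajectories they need to reach $\|\nabla J(x)\|\le\epsilon$.

Jiang et al. (2021) combined variance reduction with gradient tracking and obtained $O(N^{-1}\epsilon^{-3})$ trajectories per agent. They assumed a smooth policy, a connected network, and importance weights of bounded variance. Two single-agent results have appeared since. Paczolay et al. (2024) reached $O(\epsilon^{-3})$ without the last assumption. Montenegro et al. (2025) kept it and reached $\tilde O(\kappa d\,\epsilon^{-2})$ by reusing trajectories, which is a gain when $\kappa d<1/\epsilon$. This leaves a question:

> *How far below $\epsilon^{-3}$ can the sample complexity go, and what is its true dependence on $\kappa$ and $d$?*

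We answer it in several regimes. Table 1 compares the bounds.

1. WDPG replaces $\kappa d$ by $(\kappa d)^{1/3}$ (Theorem 1). It therefore beats $\epsilon^{-3}$ whenever $\kappa d\ll\epsilon^{-3}$. At $\kappa d=1/\epsilon$, for example, the rate falls from $\epsilon^{-3}$ to $\epsilon^{-7/3}$. The linear speed up in trajectories holds for every $N$ and every connected network.
2. Every algorithm needs $\tilde\Omega(\epsilon^{-2}\min\{(\kappa d)^{1/3},\kappa,(d\epsilon)^{-1}\})$ trajectories in total (Theorem 2(a)). In particular, $\tilde\Omega(\epsilon^{-3})$ trajectories are necessary in the standard Markov decision process (MDP) model when $\kappa$ is unrestricted.
3. For methods that evaluate the policy at no more than $e^{cd}$ parameters, the cube root in the lower bound becomes $\kappa$ (Theorem 2(b)). A polynomial-time variant of WDPG attains $\tilde O(N^{-1}\kappa d\,\epsilon^{-2})$ (Proposition 1).

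**Table 1.** Trajectories per agent, for $\kappa\ge2$.

| Method | Complexity | Decentralized | Polynomial time |
|---|---|---|---|
| MDPGT (Jiang et al. 2021) | $O(N^{-1}\epsilon^{-3})$, constant depends on $\kappa$ | yes | yes |
| DEF-PG (Paczolay et al. 2024) | $O(\epsilon^{-3})$ | no | yes |
| RT-PG (Montenegro et al. 2025) | $\tilde O(\kappa d\,\epsilon^{-2})$ | no | yes |
| Proposition 1 | $\tilde O(N^{-1}\kappa d\,\epsilon^{-2})$ | yes | yes |
| **WDPG** (Theorem 1) | $\tilde O(N^{-1}\epsilon^{-2}\min\{(\kappa d)^{1/3},\epsilon^{-1}\})$ | yes | for the second term only |
| **Lower bound** (Theorem 2) | $\tilde\Omega(N^{-1}\epsilon^{-2}\min\{(\kappa d)^{1/3},\kappa,(d\epsilon)^{-1}\})$ | any method | any method |

**Related Works.** Other decentralized variance-reduced policy gradient methods also have rate $\epsilon^{-3}$ (Zhao et al. 2021; Chen et al. 2022). Cesani et al. (2026) prove upper and lower bounds of order $\epsilon^{-2}$ under gradient domination, which we do not assume.

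The closest algorithmic work is by Lowy et al. (2024). Following Nesterov (2012), they run a global search and then a variance-reduced method to find stationary points under differential privacy. For supervised losses, the factor $d^{1/3}$ is already implicit in their population bound. We carry their scheme over to policy-dependent sampling, heavy-tailed weights, an unbounded parameter space and a network. We also use the recursive estimator of Nguyen et al. (2017), the normalized steps of Fang et al. (2018), the defensive sampling of Paczolay et al. (2024), truncated weights (Ionides 2008), and a distance penalty as in Ekeland (1974).

The $\epsilon^{-3}$ lower bound of Arjevani et al. (2023) concerns gradient oracles. That of Paczolay et al. hides states and actions and lets rewards depend on the parameter. Their 2026 version notes that it does not apply directly to MDP interaction. Our construction uses the hidden paths of Aldous (1983) and Vavasis (1993), with vertices written as codewords as in Rubinstein (2016). It is made periodic, as is the planar construction of Hollender and Zampetakis (2023).

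## 2 Preliminaries

### MARL Formulation

We use the model on which the proofs of Jiang et al. (2021) rest. The agents are the vertices of a fixed undirected graph. Agent $i$ has an MDP with horizon $H$, discount $\gamma\in(0,1]$ and rewards in $[-R,R]$. It has a known policy class $\pi^i_x$, $x\in\mathbb R^d$. Running $\pi^i_x$ produces a trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ with law $p_i(\cdot|x)$, using fresh randomness each time. The objective is
$$J(x)=\frac1N\sum_{i=1}^N\mathbb E_{\tau\sim p_i(\cdot|x)}[\mathcal R(\tau)],\qquad \mathcal R(\tau)=\sum_{h<H}\gamma^hr_h .$$
The agents share an initial point $x_0$ and a random seed.

### Decentralized Policy Gradient

A *sample at $x$* is one trajectory of $\pi^i_x$, run by an agent $i$ drawn uniformly with the shared seed. Put
$$\Pi_h(x)=\prod_{q\le h}\pi^i_x(a_q|s_q),\qquad \zeta_h(x)=\nabla\log\Pi_h(x),\qquad g(\tau|x)=\sum_{h<H}\gamma^hr_h\zeta_h(x).$$
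The last expression is the usual unbiased estimator of $\nabla J(x)$.

### Exact Consensus

A batch mean is an average of $N$ locally known vectors. To *agree on it with tolerance $q$*, the agents round their entries to multiples of $q$, gossip repeatedly with a mixing matrix $\mathbf W$, and round to multiples of $q/N$. After logarithmically many rounds they hold exactly the same vector, within $q$ of the mean in each entry (Lemma 2). All agents therefore have identical iterates, and no gradient tracking is needed.

## 3 Proposed Approach: WDPG

### Defensive and Truncated Importance Sampling

In a *sample at $(x,x')$*, the chosen agent flips a fair coin and runs $\pi^i_x$ or $\pi^i_{x'}$. We estimate $\nabla J(x)-\nabla J(x')$ by
$$D(\tau|x,x')=\sum_{h<H}\gamma^hr_h\,\frac{2\big(\Pi_h(x)\zeta_h(x)-\Pi_h(x')\zeta_h(x')\big)}{\Pi_h(x)+\Pi_h(x')}.$$
Let $\upsilon(\tau|x)=\Pi_{H-1}(x)/\Pi_{H-1}(x_0)$. From $n_0$ samples at $x_0$ we estimate every return at once by
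$$\hat J(x)=\frac1{n_0}\sum_{l=1}^{n_0}\min\{\upsilon(\tau_l|x),U\}\,\mathcal R(\tau_l).$$

### Algorithmic Framework

**Algorithm 1 (WDPG).** The inputs are $x_0$, $\epsilon$, a finite set $\mathcal X\ni x_0$, and parameters $\Delta,n_0,U,\eta,K,M,b_0,b_1$.

*Phase I.* If this phase is skipped, set $x_1=x_0$.

1. Draw $n_0$ samples at $x_0$ and agree on $(\hat J(x))_{x\in\mathcal X}$ with tolerance $\Delta/16$. Let $\hat\Psi(x)$ be the agreed value minus $\frac\epsilon8\|x-x_0\|$.
2. Let $\hat x$ maximize $\hat\Psi$ on $\mathcal X$, with ties broken in a fixed order. Set $x_1=\hat x$ if $\hat\Psi(\hat x)\ge\hat\Psi(x_0)+\Delta/4$, and $x_1=x_0$ otherwise.

*Phase II.* For $k=1,\dots,K$, agreeing on each mean with tolerance $\epsilon/(8M\sqrt d)$:

3. If $M$ divides $k-1$, let $v_k$ be the mean of $g(\tau|x_k)$ over $b_0$ fresh samples at $x_k$. Otherwise let $v_k$ be $v_{k-1}$ plus the mean of $D(\tau|x_k,x_{k-1})$ over $b_1$ fresh samples at $(x_k,x_{k-1})$.
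4. If $\|v_k\|\le3\epsilon/4$, return $x_k$. Otherwise set $x_{k+1}=x_k+\eta v_k/\|v_k\|$.

If the loop finishes, return $x_{K+1}$.

Phase I comes within $\Delta$ of the maximum of the penalized return
$$\Psi(x)=J(x)-\tfrac\epsilon8\|x-x_0\|,$$
at a cost of about $\kappa d/\Delta^2$ trajectories. The penalty confines the search to a ball, yet it is weak enough that every step of Phase II increases $\Psi$. Phase II thus has only $\Delta$ left to climb, at a cost of about $\Delta/\epsilon^3$. Balancing the two costs gives the cube root.

## 4 Theoretical Convergence

The assumptions are those of Jiang et al. (2021).

**Assumption 1.** The function $\log\pi^i_x(a|s)$ is twice differentiable in $x$, with $\|\nabla\log\pi^i_x(a|s)\|\le C_g$ and $\|\nabla^2\log\pi^i_x(a|s)\|\le C_h$.

**Assumption 2.** The matrix $\mathbf W$ is doubly stochastic, is supported on the graph, and has $\lambda=\|\mathbf W-\frac1N\mathbf 1\mathbf 1^\top\|<1$.

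**Assumption 3.** For all $i,x,x'$, the weight $p_i(\tau|x)/p_i(\tau|x')$ has variance at most $\mathcal M$ under $\tau\sim p_i(\cdot|x')$. We write $\kappa=1+\mathcal M$.

Our upper bounds use Assumption 3 only for $x'=x_0$. If it fails, set $\kappa=\infty$.

### Main Results

Define
$$B=R\sum_{h<H}\gamma^h,\qquad G=RC_g\sum_{h<H}(h+1)\gamma^h,\qquad L=R\sum_{h<H}\gamma^h\big[(h+1)C_h+(h+1)^2C_g^2\big],$$
$$\Gamma=(BGL)^{1/3},\qquad \Theta=\min\{(\kappa d)^{1/3},\ \Gamma/\epsilon\},\qquad \Delta=2B\epsilon\Theta/\Gamma .$$
Phase I is skipped if $\Theta=\Gamma/\epsilon$. Otherwise $\mathcal X$ is a maximal $\Delta/(4G)$-separated subset, containing $x_0$, of the ball of radius $16B/\epsilon$ about $x_0$, and
$$\ell_0=\log\frac{4|\mathcal X|}\delta,\qquad n_0=\Big\lceil\frac{48^2\kappa B^2\ell_0}{\Delta^2}\Big\rceil,\qquad U=\sqrt{\kappa n_0/\ell_0}.$$
In Phase II, with $\ell_1=\log(4K/\delta)$,
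$$\eta=\frac\epsilon{2L},\quad K=\Big\lfloor\frac{16L\Delta}{\epsilon^2}\Big\rfloor+1,\quad M=\Big\lceil\frac{2G}\epsilon\Big\rceil,\quad b_0=\Big\lceil\frac{1024\,\ell_1G^2}{\epsilon^2}\Big\rceil,\quad b_1=\Big\lceil\frac{512\,\ell_1G}\epsilon\Big\rceil .$$

**Theorem 1.** Let Assumptions 1–3 hold, with $\kappa=\infty$ allowed. Let $0<\epsilon\le G$ and $0<\delta\le1$. All agents return the same point $\tilde x$, and with probability at least $1-\delta$,
$$\|\nabla J(\tilde x)\|\le\epsilon\qquad\text{and}\qquad J(\tilde x)\ge J(x_0).$$
The whole network samples at most
$$n=O\Big(\frac{\Gamma^2}{\epsilon^2}\,\min\Big\{(\kappa d)^{1/3},\frac\Gamma\epsilon\Big\}\,\log\frac{e\Gamma}{\epsilon\delta}\Big)$$
trajectories. It uses $O\big(\frac{\Gamma^2\Theta}{G\epsilon(1-\lambda)}\log\frac{eNd\Gamma}\epsilon\big)$ gossip rounds. The hidden constants are absolute.

**Corollary 1.** WDPG achieves $\mathbb E\|\nabla J(\tilde x)\|^2\le\epsilon^2$ with an expected $\tilde O(N^{-1}\epsilon^{-2}\min\{(\kappa d)^{1/3},\epsilon^{-1}\})$ trajectories per agent, for every $N$ and every $\lambda<1$.

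**Remark 1.** For a fixed problem, the number of trajectories falls from the $\epsilon^{-3}$ of MDPGT to $\tilde O(\epsilon^{-2})$, and the number of rounds falls from $\epsilon^{-3}$ to $\tilde O(\epsilon^{-1})$. MDPGT also needs at least order $N^2$ iterations, and more on poorly connected graphs, before its speed up begins. Corollary 1 has no such threshold. In exchange, WDPG uses large batches, and the computation and message length of Phase I are $e^{\tilde O(d)}$.

The exponential cost can be avoided if one accepts the factor $\kappa d$. This extends the rate of Montenegro et al. (2025) to networks.

**Proposition 1.** For $\kappa<\infty$, a variant of Algorithm 1 gives the same guarantee on $\tilde x$ with $O(\kappa dG^2\epsilon^{-2}\log\frac{ed\Gamma}{\epsilon\delta})$ trajectories in total. It sends $d$-dimensional messages and uses polynomially many policy evaluations and arithmetic operations.

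**Implication for Finite Action Spaces.** Suppose each agent has at most $A$ actions and may run the uniform policy in Phase I. The weights are then at most $A^H$ and have mean one. The same proof gives Theorem 1 with $\kappa=A^H$ and without Assumption 3.

### Lower Bounds

An algorithm may now pool all data, observe all states, choose arbitrary actions, and compute without limit. Only the transition kernel is unknown to it.

We call an algorithm *$Q$-query* if it uses visited states only through $\pi_x(\cdot|s)$ and its first two derivatives, at no more than $Q$ adaptively chosen parameters $x$. It may evaluate these on all stored states. MDPGT, DEF-PG and RT-PG are of this type with polynomial $Q$.

**Theorem 2.** There are absolute constants $C_0,c_0>0$ with the following property. Let $\kappa\ge C_0$, $\epsilon\le1/C_0$, $\ell=\log\min\{\kappa,1/\epsilon\}$, and $C_0\ell\le d\le1/(C_0\epsilon\ell)$. Consider an algorithm that samples at most $n$ trajectories in total. Suppose that either

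(a) $n\le c_0\,\ell^{-4}\epsilon^{-2}\min\{(\kappa d)^{1/3},\ \kappa,\ (d\epsilon)^{-1}\}$, or

(b) the algorithm is $e^{d/120}$-query and $n\le c_0\,\ell^{-4}\epsilon^{-2}\min\{\kappa,\ (d\epsilon)^{-1}\}$.

Then there is a finite MDP, common to all agents, and a policy class on $\mathbb R^d$ for which the output satisfies $\|\nabla J(\tilde x)\|>\epsilon$ with probability at least $1/2$. The instance has $H=2$, $\gamma=\frac12$, $R=C_g=C_h=1$, and satisfies Assumption 3 with the given $\kappa$.

**Corollary 2.** In the range of Theorem 2, the dependence of Theorem 1 on $\epsilon,\kappa,d$ and $N$ is optimal up to logarithmic factors in each of these cases:

1. $d\le\kappa^2$ and $\epsilon\le\kappa^{-1/3}d^{-4/3}$. The per-agent complexity is $\tilde\Theta(N^{-1}(\kappa d)^{1/3}\epsilon^{-2})$.
2. $d$ is at most polylogarithmic in $1/\epsilon$, and $\kappa$ is arbitrary.
3. $\kappa\ge\epsilon^{-3}$. The per-agent complexity is $\tilde\Theta(N^{-1}\epsilon^{-3})$.

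**Remark 2.** Take $\kappa=1/\epsilon$ and $d=\lceil\log^2(1/\epsilon)\rceil$. WDPG needs $\tilde O(\epsilon^{-7/3})$ trajectories, whereas every method with polynomially many queries needs $\tilde\Omega(\epsilon^{-3})$.

## 5 Conclusions

Under the assumptions of MDPGT, the $\epsilon^{-3}$ rate improves to $(\kappa d)^{1/3}\epsilon^{-2}$ with a linear speed up, and this is optimal in the regimes of Corollary 2. These results concern sample complexity. Phase I is not practical for large $d$, and we report no experiments.

Two gaps remain. Our bounds do not match when $d\gg\kappa^2$, so the best dimension-free rate at constant $\kappa$ is not determined here. For large $d$ they also differ at moderate accuracy, because of the term $(d\epsilon)^{-1}$ in Theorem 2.

## References

- Aldous, D. 1983. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*
- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.*
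- Cesani, L.; Papini, M.; Restelli, M. 2026. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Chen, J.; Feng, J.; Gao, W.; Wei, K. 2022. Decentralized natural policy gradient with variance reduction for collaborative multi-agent reinforcement learning. arXiv:2209.02179.
- Ekeland, I. 1974. On the variational principle. *J. Math. Anal. Appl.*
- Fang, C.; Li, C. J.; Lin, Z.; Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path integrated differential estimator. arXiv:1807.01695.
- Hollender, A.; Zampetakis, M. 2023. The computational complexity of finding stationary points in non-convex optimization. *COLT.*
- Ionides, E. 2008. Truncated importance sampling. *J. Comput. Graph. Statist.*
- Jiang, Z.; Lee, X. Y.; Tan, S. Y.; Tan, K. L.; Balu, A.; Lee, Y. M.; Hegde, C.; Sarkar, S. 2021. MDPGT: Momentum-based decentralized policy gradient tracking. arXiv:2112.02813.
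- Lowy, A.; Ullman, J.; Wright, S. 2024. How to make the gradients small privately. arXiv:2402.11173.
- Montenegro, A.; Mansutti, F.; Mussi, M.; Papini, M.; Metelli, A. M. 2025. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178.
- Nesterov, Y. 2012. How to make the gradients small. *Optima* 88.
- Nguyen, L.; Liu, J.; Scheinberg, K.; Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML.*
- Paczolay, G.; Papini, M.; Metelli, A. M.; Harmati, I.; Restelli, M. 2024. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Mach. Learn.* 2026 version: arXiv:2610.03165.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS.*
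- Vavasis, S. 1993. Black-box complexity of local minimization. *SIAM J. Optim.*
- Zhao, X.; Lei, J.; Li, L.; Chen, J. 2021. Distributed policy gradient with variance reduction in multi-agent reinforcement learning. arXiv:2111.12961.

# Supplementary Materials

We use two standard inequalities.

- **Bernstein.** Let $X$ have variance at most $v$ and $|X-\mathbb EX|\le b$. With probability at least $1-2e^{-\ell}$, the mean of $n$ independent copies is within $\sqrt{2v\ell/n}+2b\ell/(3n)$ of $\mathbb EX$.
- **Pinelis (1994, Theorem 3.5).** A martingale in Euclidean space, started at $0$ with increments of norm at most $c_1,\dots,c_k$, ends at norm at least $r$ with probability at most $2\exp(-r^2/(2\sum_lc_l^2))$.

## Auxiliary Lemmas and Their Proof

**Lemma 1.** We have $|\mathcal R|\le B$, $\|g\|\le G\le\Gamma$ and $\|D(\tau|x,x')\|\le L\|x-x'\|$. A sample at $x$ has $\mathbb Eg=\nabla J(x)$, and a sample at $(x,x')$ has $\mathbb ED=\nabla J(x)-\nabla J(x')$. Hence $J$ is $G$-Lipschitz and $L$-smooth.

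*Proof.* By Assumption 1, $\|\zeta_h\|\le(h+1)C_g$ and $\zeta_h$ is $(h+1)C_h$-Lipschitz. This bounds $g$. Cauchy–Schwarz gives $G^2\le BL$, so $G\le\Gamma$.

With primes denoting evaluation at $x'$,
$$\frac{2(\Pi_h\zeta_h-\Pi_h'\zeta_h')}{\Pi_h+\Pi'_h}=\zeta_h-\zeta_h'+\tanh\Big(\frac12\log\frac{\Pi_h}{\Pi_h'}\Big)(\zeta_h+\zeta_h').$$
The hyperbolic tangent is at most $\frac12(h+1)C_g\|x-x'\|$ in absolute value. This bounds $D$.

The trajectory up to step $h$ has density $\Pi_h(x)$ times a factor independent of $x$. Differentiating under the integral, which Assumption 1 permits, gives the mean of $g$. For a sample at $(x,x')$ the density is $\frac12(\Pi_h+\Pi_h')$ times the same factor, which gives the mean of $D$. ∎

**Lemma 2.** If the local entries are bounded by $Z\ge q$, then $r=\lceil\log(5N^{3/2}Z/q)/(1-\lambda)\rceil$ rounds suffice to agree with tolerance $q$.

*Proof.* Fix an entry. The average of the rounded values is a multiple of $q/N$ within $q/2$ of the true average. After $r$ rounds, each agent is within $2Z\sqrt N\lambda^r<q/(2N)$ of this multiple. The final rounding recovers it exactly. ∎

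**Lemma 3.** Fix $x$ and a function $\phi$ of the agent and trajectory with $|\phi|\le1$. Take $n$ samples at $x_0$ and $U=\sqrt{\kappa n/\ell}$. With probability at least $1-2e^{-\ell}$, the sample mean of $\min\{\upsilon(\tau|x),U\}\phi$ is within $3\sqrt{\kappa\ell/n}$ of the expectation of $\phi$ for a sample at $x$.

*Proof.* That expectation is $\mathbb E[\upsilon\phi]$, and $\mathbb E\upsilon^2\le\kappa$. Since $(\upsilon-U)_+\le\upsilon^2/(4U)$, truncation causes bias at most $\kappa/(4U)$. Apply Bernstein's inequality with $v=\kappa$ and $b=2U$. The total error is at most $(\frac14+\sqrt2+\frac43)\sqrt{\kappa\ell/n}$. ∎

**Lemma 4.** With probability at least $1-\delta/2$, $\Psi(x_1)\ge\sup\Psi-\Delta$ and $\Psi(x_1)\ge J(x_0)$.

*Proof.* If Phase I is skipped, then $\Delta=2B$ and both claims are immediate.

Otherwise apply Lemma 3 to $\mathcal R/B$ at every point of $\mathcal X$. Including the consensus error, $|\hat\Psi-\Psi|\le\Delta/8$ on $\mathcal X$ with probability at least $1-\delta/2$. Step 2 then gives $\Psi(x_1)\ge\Psi(x_0)=J(x_0)$. It also gives $\hat\Psi(x_1)\ge\max_{\mathcal X}\hat\Psi-\Delta/4$, and hence $\Psi(x_1)\ge\max_{\mathcal X}\Psi-\Delta/2$.

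Outside the ball of radius $16B/\epsilon$ we have $\Psi<-B\le\Psi(x_0)$. Inside it, every point is within $\Delta/(4G)$ of $\mathcal X$, and $\Psi$ is $2G$-Lipschitz. So $\max_{\mathcal X}\Psi\ge\sup\Psi-\Delta/2$. ∎

**Lemma 5.** With probability at least $1-\delta/2$, every computed $v_k$ satisfies $\|v_k-\nabla J(x_k)\|\le\epsilon/4$.

*Proof.* Expand the error back to the last large batch. It consists of at most $M$ consensus errors, of total norm at most $\epsilon/8$, and a sum of centered sample terms. Set the terms after termination to zero.

By Lemma 1 this sum is a martingale. It has $b_0$ increments of norm at most $2G/b_0$, and at most $(M-1)b_1$ increments of norm at most $2L\eta/b_1=\epsilon/b_1$. The squared bounds sum to at most
$$\frac{4G^2}{b_0}+\frac{2G\epsilon}{b_1}\le\frac{\epsilon^2}{128\,\ell_1}.$$
By Pinelis's inequality its norm exceeds $\epsilon/8$ with probability at most $2e^{-\ell_1}=\delta/(2K)$. Sum over $k$. ∎

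**Lemma 6.** If the conclusions of Lemmas 4 and 5 hold, then $\|\nabla J(\tilde x)\|\le\epsilon$ and $J(\tilde x)\ge J(x_0)$.

*Proof.* If a step is taken, then $\langle\nabla J(x_k),v_k/\|v_k\|\rangle\ge\|v_k\|-\epsilon/4\ge\epsilon/2$. Smoothness gives
$$\Psi(x_{k+1})-\Psi(x_k)\ge\frac{\eta\epsilon}2-\frac{L\eta^2}2-\frac{\eta\epsilon}8=\frac{\epsilon^2}{16L}.$$
Taking $K$ steps would raise $\Psi$ by more than $\Delta$, which is impossible. So the algorithm returns in Step 4, where $\|\nabla J\|\le3\epsilon/4+\epsilon/4$. Finally, $J(\tilde x)\ge\Psi(\tilde x)\ge\Psi(x_1)\ge J(x_0)$. ∎

## Proof of Theorem 1

Lemma 2 gives agreement, and Lemmas 4–6 give the guarantee. It remains to count.

We have $\Theta\ge1$ and $K\le33\Gamma^2\Theta/(G\epsilon)\le33(\Gamma/\epsilon)^3$. Phase II uses at most
$$\lceil K/M\rceil b_0+Kb_1=O\Big(\ell_1\Big(\frac{G^2}{\epsilon^2}+\frac{KG}{\epsilon}\Big)\Big)=O\Big(\frac{\Gamma^2\Theta}{\epsilon^2}\log\frac{e\Gamma}{\epsilon\delta}\Big)$$
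trajectories.

If Phase I is run, then $\kappa d=\Theta^3$. A volume comparison gives $|\mathcal X|\le(1+128BG/(\epsilon\Delta))^d\le(65\Gamma^2/\epsilon^2)^d$. Hence
$$n_0=O\Big(\frac{\kappa d\,\Gamma^2}{\epsilon^2\Theta^2}\log\frac{e\Gamma}{\epsilon\delta}\Big)=O\Big(\frac{\Gamma^2\Theta}{\epsilon^2}\log\frac{e\Gamma}{\epsilon\delta}\Big).$$

There are at most $K+1$ consensus calls. In Phase II we may take $Z=NG$. In Phase I we may take $Z=NBU$, where $U=O(\kappa\Gamma/\epsilon)$ and $\kappa\le(\Gamma/\epsilon)^3$. Lemma 2 gives the number of rounds. ∎

## Proof of Corollary 1

Apply Theorem 1 with accuracy $\epsilon/2$ and $\delta=\epsilon^2/(2G^2)$. Since $\|\nabla J\|\le G$ everywhere, $\mathbb E\|\nabla J(\tilde x)\|^2\le\epsilon^2/4+\delta G^2\le\epsilon^2$. Each sample is assigned to a given agent with probability $1/N$. ∎

## Proof of Proposition 1

Skip Phase I and take $\Delta=2B$. Draw $n$ samples at $x_0$ once. Let $[x]$ be the point nearest to $x$ in the lattice $\frac\epsilon{4L\sqrt d}\mathbb Z^d$, so that $\|\nabla J(x)-\nabla J([x])\|\le\epsilon/8$. In Step 3, let $v_k$ be the mean of $\min\{\upsilon(\tau|[x_k]),U\}\,g(\tau|[x_k])$ over these samples, with consensus tolerance $\epsilon/(16\sqrt d)$.

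All iterates lie within $K\eta$ of $x_0$. So $[x_k]$ belongs to a fixed set of at most $(4K\sqrt d+2)^d$ points. At each of these points, apply Lemma 3 to $\langle e,g\rangle/G$ for every $e$ in a $\frac12$-net of the unit sphere of size at most $5^d$. Use $\ell=d\log(20K\sqrt d+10)+\log(2/\delta)$ and the corresponding $U$.

With probability at least $1-\delta$, all these gradient estimates have error at most $6G\sqrt{\kappa\ell/n}$. This is at most $\epsilon/16$ for $n=\lceil96^2\kappa\ell G^2/\epsilon^2\rceil$. The three errors sum to at most $\epsilon/4$, and Lemma 6 applies. ∎

## Analysis for the Lower Bounds

We build a return whose near-stationary points all lie at the ends of hidden paths, and all reveal the same secret codeword. A path has $T$ secret layers, each marked by a codeword and carrying weak pointers to its two neighbors. Following the pointers costs about $\epsilon^{-2}$ trajectories per layer. The parameters are chosen so that searching for a codeword directly is no cheaper than following the whole path.

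Throughout, $C$ and $c$ denote absolute constants, and $T$ is an integer larger than a suitable absolute constant. The integers $m,A$ and the number $\theta$ satisfy
$$m\ge100\log T,\qquad T\le A\le T^3,\qquad 0<\theta\le1/m.\tag{1}$$
Put $\beta=\theta\sqrt m/T$ and $p=\lceil3\log T\rceil$. Then $\theta,\beta\le1/12$.

Let $V$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise distances at least $1$. By Hoeffding's inequality, an open unit ball about a point of this cube contains at most a fraction $e^{-m/8}$ of the cube. Hence $|V|\ge e^{m/8}$. The secret $u$ consists of independent uniform $u_{T+1},\dots,u_{2T}\in V$. For every other integer $t$, set $u_t=0$.

### The Hard Objective

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S(s)+S(1-s)=1$. The cutoff $\chi_{a,b}(r)=S(\frac{b-r}{b-a})$ equals $1$ for $r\le a$ and $0$ for $r\ge b$.

Consider points $(z,y)$ with $z\in\mathbb R$ and $y=(y^0,y^1)\in\mathbb R^m\times\mathbb R^m$. Write $y^t$ for $y^{t\bmod2}$. A *cell* is a pair $\nu=(t,v)$ with $-T\le t\le2T$ and $v\in V\cup\{0\}$. For $k=1,2,3$ define
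$$w^{(k)}_{t,v}=\chi_{\frac{2k+1}8,\frac{2k+3}8}(|z-t|)\;\chi_{\frac k8,\frac{k+1}8}(\|y^t-v\|)\;\chi_{k+1,k+2}(\|y^{t+1}\|).$$
Then $w^{(k+1)}_\nu=1$ on the support of $w^{(k)}_\nu$. At each point, at most three cells have $w^{(3)}_\nu>0$.

Let $\xi_t(z)=S(4(z-t)+\frac12)$. Define a smooth curve $\bar y(z)$ by
$$\bar y^t(z)=u_t,\qquad \bar y^{t+1}(z)=(1-\xi_t)u_{t-1}+\xi_tu_{t+1}\qquad\text{for }|z-t|\le\tfrac78 .$$
These formulas agree where their ranges overlap. Put
$$W_k=\sum_{t=-T}^{2T}w^{(k)}_{t,u_t},\qquad q=26-\|y\|^2+2\langle y,\bar y(z)\rangle,\qquad \alpha(z)=2\int_{-\infty}^zS(s+T)\,ds,$$
$$Z_u=\alpha W_1+\iota\,W_2\,q.$$
Here $\iota\in(0,1]$ is an absolute constant so small that $\iota|\partial_z(W_2q)|\le\frac14$ everywhere. On the support of $W_2$ we have $0\le q\le28$. Hence $0\le Z_u\le8T$.

Let $\rho=\iota/20$ and $c_1=\rho/10$. Fix a smooth even convex $\varphi$ with $\varphi'(s)=\rho s$ on $[0,\frac1{2\rho}]$ and $\varphi'=1$ on $[\frac2\rho,\infty)$. Define
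$$\Phi_u(z,y)=Z_u(z,y)-\varphi(z)-\sum_{j=1}^{2m}\varphi(y_j).$$

**Lemma 7.** If $\|\nabla\Phi_u(z,y)\|\le c_1$, then $\|y^{2T}-u_{2T}\|<\frac14$.

*Proof.* Let $r=\|y-\bar y(z)\|$. We use two facts.

(i) Move $y$ toward $\bar y(z)$ at unit speed. For each layer with $|z-t|\le\frac78$, the distance $\|y^t-u_t\|$ does not increase, and $\|y^{t+1}\|$ does not increase while it exceeds $1$. So $W_1$ and $W_2$ do not decrease. Since $q$ grows at rate $2r$, $Z_u$ grows at rate at least $2\iota rW_2$.

(ii) If $-T\le z\le2T$ and $r\le\frac18$, then $W_1=1$ and $\partial_zW_1=0$. Indeed, the last two factors of each relevant $w^{(1)}_{t,u_t}$ equal $1$, and the first factors form a partition of unity.

Suppose first that $W_1=0$. Then $\nabla W_1=0$, because $W_1\ge0$. The $z$-derivative gives $|\varphi'(z)|\le\frac14+c_1<\frac12$. So $|z|<1/(2\rho)\le T-1$ and $\bar y(z)=0$. By (ii), $\|y\|>\frac18$. Since $s\varphi'(s)\ge\rho s^2/\max\{1,|s|\}$, fact (i) gives
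$$\|\nabla\Phi_u\|\ge\frac{\sum_jy_j\varphi'(y_j)}{\|y\|}\ge\rho\min\{1,\|y\|\}>c_1,$$
a contradiction.

Thus $W_1>0$, which implies $W_2\ge1$ and $\|y\|\le4$. Fact (i) gives $c_1\ge2\iota r-4\rho$, so $r\le\frac18$.

Suppose that $z\le2T$. Using (ii) when $z\ge-T$, and $\alpha=\alpha'=0$ when $z<-T$, we get
$$\partial_z\Phi_u\ge\alpha'(z)-\varphi'(z)-\tfrac14.$$
For $z\le1-T$ we have $\varphi'(z)=-1$, and for $z\ge1-T$ we have $\alpha'(z)=2$. In both cases the right side is at least $\frac34$, a contradiction.

So $z>2T$. Only layer $2T$ can then contribute to $W_1>0$, and the claim follows. ∎

A return must be bounded, so we make the construction periodic. Let $P=256\|S'\|_\infty T$, and define the smooth function
$$\psi(s)=(-1)^k\big(\varphi(P/2)-\varphi(s-kP)\big)\qquad\text{for }|s-kP|\le P/2,\ k\in\mathbb Z.$$
Tile $\mathbb R^{4m+1}$ by the cubes of side $P$ centered at $P\mathbf k$, $\mathbf k\in\mathbb Z^{4m+1}$. For each $\mathbf k$, fix $2m+1$ coordinates $j$ on which $(-1)^{k_j}$ has a common value $\varsigma$. On that cube write $x-P\mathbf k=(x',x'')$, where $x'=(z,y)$ consists of these coordinates. Set
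$$F_0(x)=\sum_j\psi(x_j),\qquad \Xi(x)=\varsigma\,\chi_{P/8,P/4}(\|x''\|),\qquad F_u(x)=F_0(x)+\Xi(x)Z_u(x').$$
The last term vanishes near the boundary of each cube, so $F_u$ is smooth.

**Lemma 8.** There is a map $\hat u:\mathbb R^{4m+1}\to V$, independent of $u$, such that $\|\nabla F_u(x)\|\le c_1$ implies $\hat u(x)=u_{2T}$.

*Proof.* Let $\hat u(x)$ be a codeword nearest to $y^{2T}$. If $\|x''\|>P/8$, then
$$\|\nabla_{x''}F_u\|\ge\min\{\tfrac12,\rho\|x''\|\}-8T\cdot\frac{8\|S'\|_\infty}P=\frac14>c_1.$$
Otherwise $\nabla_{x'}F_u=\varsigma\nabla\Phi_u(x')$, and Lemma 7 applies. ∎

Let $\bar u_t=(u_{t-1},u_{t+1})\in\mathbb R^{2m}$. Expanding $q$ gives
$$F_u=F_0+\sum_{t=-T}^{2T}\big(h_{t,u_t}+\langle\mathbf h_{t,u_t},\bar u_t\rangle\big),\tag{2}$$
where the following functions do not depend on $u$:
$$h_{t,v}=\Xi\big[\alpha w^{(1)}_{t,v}+\iota w^{(2)}_{t,v}(26-\|y\|^2+2\langle y^t,v\rangle)\big],\qquad \mathbf h_{t,v}=2\iota\,\Xi\,w^{(2)}_{t,v}\big((1-\xi_t)y^{t+1},\ \xi_ty^{t+1}\big).$$
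Let $w_\nu(x)=\chi_{P/4,P/3}(\|x''\|)\,w^{(3)}_\nu(x')$. It equals $1$ on the supports of $h_\nu$ and $\mathbf h_\nu$. The functions $w_\nu$, $h_\nu/T$, $F_0/(mT)$ and each coordinate of $\mathbf h_\nu$ have values, gradients and Hessians bounded by an absolute constant.

### The Hard MDP

The actions are $\pm e_1,\dots,\pm e_A\in\mathbb R^A$. Add an extra index $\star$ to the cells, with $w_\star=1$. An initial state is a pair $s=(j,(\mathbf e_\nu)_\nu)$ with independent components. Each *label* $\mathbf e_\nu$ is a uniformly random action. The index $j$ is $0$ with probability $\frac12$, and is otherwise uniform on $\{1,\dots,2m\}$.

The first reward is $0$. After action $a$, the process moves to one of two terminal states, with rewards $+1$ and $-1$. The transition probabilities are such that the mean of this reward is
$$\mu(s,a)=\frac14\langle a,\mathbf e_\star\rangle+\frac14\sin\Big(\sum_{t=-T}^{2T}\vartheta_{t,j}\langle a,\mathbf e_{t,u_t}\rangle\Big),\tag{3}$$
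where $\vartheta_{t,0}=\theta$ and $\vartheta_{t,j}=\beta\sqrt m\,(\bar u_t)_j\in\{0,\pm\beta\}$ for $j\ge1$.

**Lemma 9.** There are absolute constants $c_2,C_1>0$ and a policy class, independent of $u$, with $C_g=C_h=1$, with importance weights of second moment at most $4A$, and with
$$J(x)=\frac{c_2\theta}{64T}\,F_u\Big(\frac x{C_1p}\Big).$$

*Proof.* We first compute $\mathbb E[\mu(s,\mathbf e_\nu)\mid j]$, using that the labels are independent and symmetric. It equals $\frac14$ for $\nu=\star$, and $0$ for a cell not of the form $(t,u_t)$. For $\nu=(t,u_t)$ it equals
$$\frac14\sin\vartheta_{t,j}\prod_{t'\ne t}\Big(1-\frac{1-\cos\vartheta_{t',j}}A\Big)=\frac14\,\omega_j\vartheta_{t,j}.$$
For fixed $j$, the nonzero $\vartheta_{t,j}$ have the same absolute value, and their number does not depend on $u$. So $\omega_j$ is independent of $t$ and $u$. By (1), $\omega_j\in[\frac12,1]$.

Define
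$$f_{\star,j}=\frac{c_2\theta}TF_0,\qquad f_{\nu,0}=\frac{2c_2h_\nu}{T\omega_0},\qquad f_{\nu,j}=\frac{4c_2(\mathbf h_\nu)_j}{\omega_j}\quad(j\ge1).$$
Since $\theta\le1/m$, a small absolute $c_2$ makes all these functions and their first two derivatives at most $\frac12$ in norm. The policy is uniform at the terminal states. At initial states it is
$$\pi_x(a|s)=\frac1{2A}\Big(1-\frac18\sum_\nu w_\nu^p\Big)+\frac1{16}\sum_\nu\Big(w_\nu^p\,|\langle a,\mathbf e_\nu\rangle|+f_{\nu,j}\,\langle a,\mathbf e_\nu\rangle\Big),$$
where the sums include $\star$. These numbers sum to one over $a$. At most four $w_\nu$ are nonzero, and $w_\nu=1$ on the support of $f_{\nu,j}$. Hence
$$\pi_x(a|s)\ge\frac1{4A}+\frac1{32}\sum_\nu w_\nu^p\,|\langle a,\mathbf e_\nu\rangle|.\tag{4}$$
In particular, $\sum_a\pi_x(a|s)^2/\pi_{x'}(a|s)\le4A$.

Since $\mu$ is odd in $a$, we have $\sum_a\pi_x(a|s)\mu(s,a)=\frac18\sum_\nu f_{\nu,j}\,\mu(s,\mathbf e_\nu)$. Average over $s$ and use (2) with $\beta/\sqrt m=\theta/T$. The result is $\frac{c_2\theta}{32T}F_u(x)$, which is then discounted by $\gamma=\frac12$.

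It remains to check smoothness. For $k=1,2$, splitting according to whether $w_\nu\ge1/e$ gives
$$\|\nabla^kw_\nu^p\|\le Cp^kw_\nu^{p-2}\le Ce^2p^k(w_\nu^p+1/A).$$
Also $\|\nabla^kf_{\nu,j}\|\le w_\nu^p$, and cells with $w_\nu=0$ contribute nothing. By (4), $\|\nabla^k\pi_x\|\le Cp^k\pi_x$, so $\|\nabla^k\log\pi_x\|\le(C_1p)^k$. Replacing $x$ by $x/(C_1p)$ completes the proof. ∎

### The Cost of Finding the Last Codeword

Run the episodes one after another. Episode $i$ *hits* a cell $\nu$ if its first action is $\pm\mathbf e_\nu$. Let $N_t(i)$ be the number of hits on $(t,u_t)$ in the first $i$ episodes, with $N_{2T+1}=0$. Put
$$K_1=\frac m{36\beta^2}=\frac{T^2}{36\theta^2},\qquad K_2=\frac m{36\theta^2},\qquad n_*=\frac{TK_1}{2(\log A+2)}.$$
By (1), $K_1,K_2\ge4m$.

**Lemma 10.** Let $1\le b\le A$ be an integer, $K\ge4m$ and $n(\log A+2)\le bK/2$. With probability at least $1-e^{-m}$ over the $n$ initial states, no sequence of actions hits $b$ distinct cells more than $K$ times each.

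*Proof.* Fix $b$ cells, and let $Y_i$ be the largest number of them that one action can hit in episode $i$. The $Y_i$ are independent, and
$$\mathbb Ee^{Y_i}\le A\big(1+\tfrac{e-1}A\big)^b\le Ae^2.$$
So $\mathbb P(\sum_iY_i>bK)\le e^{-bK/2}$. There are at most $e^m$ cells, hence at most $e^{mb}\le e^{bK/4}$ choices of $b$ cells. A union bound gives failure probability at most $e^{-bK/4}\le e^{-m}$. ∎

Let $\mathcal F_i$ be generated by $u$, the algorithm's randomness, all $n$ initial states, and the first $i$ terminal states. Let $\mathbb P$ be the true law.

**Lemma 11.** Let $\mathbb Q$ be the law obtained by replacing $\mu$ with some $\mu'$ satisfying $|\mu'|\le\frac12$. Let $\sigma\le n$ be a stopping time for which $\sum_{i\le\sigma}(\mu-\mu')^2(s_i,a_i)\le m/32$ always holds. Then $\mathbb P(\mathcal E)\le e^{m/48}\sqrt{\mathbb Q(\mathcal E)}$ for every $\mathcal E\in\mathcal F_\sigma$.

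*Proof.* Let $\Lambda_i$ be the likelihood ratio on $\mathcal F_i$. Evaluating $\mu,\mu'$ at $(s_i,a_i)$,
$$\mathbb E_{\mathbb Q}[\Lambda_i^2\mid\mathcal F_{i-1}]=\Lambda_{i-1}^2\Big(1+\frac{(\mu-\mu')^2}{1-\mu'^2}\Big).$$
So $\Lambda_i^2\exp(-\frac43\sum_{l\le i}(\mu-\mu')^2(s_l,a_l))$ is a $\mathbb Q$-supermartingale. Optional stopping gives $\mathbb E_{\mathbb Q}\Lambda_\sigma^2\le e^{m/24}$. Apply Cauchy–Schwarz. ∎

**Lemma 12.** Suppose $m\le T^2$, $Am\ge T^3$ and $n\le n_*$. Then every algorithm guesses $u_{2T}$ with probability less than $\frac12$.

*Proof.* The hypotheses give $K_2\le K_1$ and $AK_2\ge TK_1$. So Lemma 10 applies with $(b,K)=(T,K_1)$ and with $(b,K)=(A,K_2)$. Let $\mathcal G$ be the event that both conclusions hold.

Fix $t\in(T,2T]$. Let $\sigma_t$ be the first $i$ with $N_t(i)>K_2$ or $\max\{N_{t-1}(i),N_{t+1}(i)\}>K_1$, and let $\sigma_t=n$ if there is none. Define $\mu'$ by deleting term $t$ from the sum in (3) and zeroing the coefficients of terms $t\pm1$ that encode $u_t$. Call the resulting law $\mathbb Q_t$.

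Up to time $\sigma_t$, each of the three counts is at most twice its threshold. Since sine is $1$-Lipschitz,
$$\sum_{i\le\sigma_t}(\mu-\mu')^2\le\frac3{16}\big(2K_2\theta^2+4K_1\beta^2\big)=\frac m{32}.$$
Under $\mathbb Q_t$, the codeword $u_t$ is uniform and independent of the states, actions and guess. On $\mathcal G$, fewer than $A$ cells are hit more than $K_2$ times. So the event $\mathcal E_t=\mathcal G\cap\{N_t(\sigma_t)>K_2\}$ has $\mathbb Q_t(\mathcal E_t)\le A/|V|$. Lemma 11 gives
$$\mathbb P(\mathcal E_t)\le\sqrt A\,e^{-m/24}.$$
In the same way, the event $\mathcal E_*$ that $\sigma_{2T}=n$ and the guess is correct has $\mathbb P(\mathcal E_*)\le e^{-m/24}$.

On $\mathcal G$, some $t_0\in\{T,\dots,2T-1\}$ has $N_{t_0}(n)\le K_1$. Suppose a count $N_t$ with $t>t_0$ ever exceeds $K_2$. Take the first time $i$ at which this happens, and such a $t$. Before time $i$ both neighboring counts are at most $K_1$, so $\sigma_t=i$ and $\mathcal E_t$ occurs. If no such count exceeds $K_2$, then $\sigma_{2T}=n$.

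A correct guess therefore implies $\mathcal G^c$, some $\mathcal E_t$, or $\mathcal E_*$. By (1), its probability is at most $2e^{-m}+(T+1)\sqrt A\,e^{-m/24}<\frac12$. ∎

**Lemma 13.** If $n\le n_*$, every $e^{m/24}$-query algorithm guesses $u_{2T}$ with probability less than $\frac12$.

*Proof.* Give the algorithm $j$ and $\mathbf e_\star$ in every episode. Let it *open* a cell, which reveals that cell's labels in all $n$ episodes. The policy and its first two derivatives at one parameter involve at most three cells. Make the algorithm also open the cell $(2T,v)$ of its guess $v$. It then opens at most $4e^{m/24}$ cells, and it suffices to bound the probability that $(2T,u_{2T})$ is opened. Openings between episodes $i$ and $i+1$ are assigned to time $i$.

Fix $t\in(T,2T]$. Let $\sigma_t$ be the first time at which $(t,u_t)$ is opened or $\max\{N_{t-1},N_{t+1}\}>K_1$, and let $\sigma_t=n$ if there is none. Let $\mathcal E_t$ be the event that this cell is opened at time $\sigma_t$. Define $\mathbb Q_t$ by zeroing only the coefficients of terms $t\pm1$ that encode $u_t$. Lemma 11 applies as before.

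Under $\mathbb Q_t$, the codeword $u_t$ only selects the label sequence used in term $t$. Consider a second run in which term $t$ uses an extra independent label sequence. This run is independent of $u_t$. Assigning the extra sequence to the cell $(t,u_t)$ produces a run with law $\mathbb Q_t$, and the two runs agree until that cell is opened. Hence $\mathbb Q_t(\mathcal E_t)\le4e^{m/24}/|V|$, and
$$\mathbb P(\mathcal E_t)\le2e^{-m/48}.$$

Let $\mathcal E'_t$ be the event that $(t,u_t)$ is hit more than $K_1$ times while still unopened. In each such episode its label is independent of the action and of the earlier hits, so a hit has conditional probability $1/A$. Since $n\le AK_1/4$, the exponential moment bound gives
$$\mathbb P(\mathcal E_t')\le e^{2n/A-K_1}\le e^{-m}.$$

By Lemma 10, except with probability $e^{-m}$, some $t_0\in\{T,\dots,2T-1\}$ has $N_{t_0}(n)\le K_1$. Suppose this holds, no $\mathcal E'_t$ occurs, and $(2T,u_{2T})$ is opened. Let $(t,u_t)$ be the first cell of this form to be opened with $t>t_0$. Both neighboring counts are then at most $K_1$, so $\mathcal E_t$ occurs. The success probability is thus at most $e^{-m}+T(2e^{-m/48}+e^{-m})<\frac12$. ∎

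## Proof of Theorem 2

Let $C_2=\max\{1,64C_1/(c_1c_2)\}$ and $\theta=C_2pT\epsilon$. By Lemmas 8 and 9, every $\epsilon$-stationary point of $J$ determines $u_{2T}$. We pad the parameter with unused coordinates to reach dimension $d$.

For (a), take
$$T=\Big\lfloor\min\Big\{\Big(\frac{\kappa d}{40}\Big)^{1/3},\ \frac\kappa8,\ \frac1{C_2d\epsilon\ell}\Big\}\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac{d-1}4\Big\rfloor,\ T^2\Big\},\qquad A=\Big\lceil\frac{T^3}m\Big\rceil.$$
Then $A\le2T^3/m\le\max\{10T^3/d,\,2T\}\le\kappa/4$.

For (b), take
$$A=T=\Big\lfloor\min\Big\{\frac\kappa8,\ \frac1{C_2d\epsilon\ell}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{d-1}4\Big\rfloor\ge\frac d5,$$
so that $e^{d/120}\le e^{m/24}$.

In both cases $4A\le\kappa$, $\log T\le\ell$ and $p\le4\ell$. Hence $\theta m\le C_2\ell Td\epsilon\le1$. A large $C_0$ makes $T$ large enough and gives $m\ge100\log T$. So (1) holds, and
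$$n_*=\frac T{72\,C_2^2\,p^2\epsilon^2(\log A+2)}\ge\frac{cT}{\epsilon^2\ell^3}.$$
For a small $c_0$, the assumed bound on $n$ implies $n\le n_*$.

By Lemma 12 or Lemma 13, the output is $\epsilon$-stationary with probability less than $\frac12$ on average over $u$. The same therefore holds for some fixed $u$. ∎

## Proof of Corollary 2

In case 1, the minimum in Theorem 2(a) equals $(\kappa d)^{1/3}$. In case 2, it is at least $d^{-1}\min\{(\kappa d)^{1/3},\epsilon^{-1}\}$. In case 3, apply Theorem 2(a) in dimension $\lceil C_0\ell\rceil$ and pad with unused coordinates, which gives $\Omega(\epsilon^{-3}\ell^{-5})$. Dividing the total by $N$ and comparing with Corollary 1 proves each case. ∎
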